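# Low-Rank Coordination with a Finite Broadcast Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—A group of $\nu$ identical linear agents with quadratic costs can meet a hard constraint on its average input at a cost of $\Delta/\nu$ per agent, against $\Delta$ without communication. The known solution broadcasts an average continuously and with infinite precision. This paper determines how much of that gain survives on a clocked channel of $R$ bits per unit time. For equally weighted agents driven by independent white noise, and for $R$ at most polynomial in $\nu$, the least cost over all causal protocols is $\Delta/\nu+(1+o(1))\Phi(\log_2\nu/(2R))$ as $\nu\to\infty$. Here $\Phi(h)$ is the value of a linear single-agent sampling problem in which each scalar sample occupies the channel for $h$ time units. Thus, every average costs $\frac12\log_2\nu$ bits, and no nonlinear code is asymptotically better than averaging. In particular, a broadcast of rate $o(\log\nu)$ is asymptotically worthless.

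## I. INTRODUCTION

Many large systems consist of units that pursue their own goals while their total input has to follow a prescribed law. Power balancing in a wind farm is an example. Madjidian and Mirkin [1] showed that, for identical linear-quadratic agents, the optimal controller for this task is a diagonal gain plus a rank-one term. Neither the design effort nor the dimension of the shared signal grows with the number of agents $\nu$, and the cost of coordination per agent falls as $1/\nu$. One may then hope that the required data rate is independent of $\nu$ too.

The closest work on this issue is by Madjidian, Mirkin and Rantzer [2]. They proved that the rank-one structure persists for linear controllers whose off-diagonal blocks lie in a given subspace, which covers delays and periodic sampling. Their messages are real numbers, however, and the sampling pattern is prescribed. Rate–cost trade-offs are well developed for the control of one plant [3], [4], also with several sensors [5], but those formulations have no equality constraint coupling privately informed actuators.

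Broadcasts from a fully informed coordinator have been studied for static problems. Cummings et al. [6] showed that logarithmically many bits per coupling constraint give approximately feasible, approximately optimal solutions of separable convex programs. Magnússon et al. [7] studied one-bit iterations that respect an inequality constraint. Neither result says what a sustained exact balance costs in a dynamic system.

This paper answers that question for equally weighted agents with independent white disturbances. We prove a lower bound for all causal protocols on a clocked broadcast channel, including nonlinear, randomized and nonsymmetric ones. For rates at most polynomial in $\nu$, the bound is attained to first order by broadcasting quantized averages. Two consequences limit the scalability of [1]. First, at any fixed rate the entire benefit of communication disappears as $\nu\to\infty$. Second, if the disturbance enters the coordination signal with relative degree one, then keeping the cost at $O(1/\nu)$ takes a rate of order $\nu\log\nu$.

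The lower bound uses anti-concentration in the style of Esseen [8] and Halász [9]. Xu and Raginsky [10] applied such estimates to distributed function computation. The new step here is to convert them into rank bounds on the *empirical* response of the group to its disturbances. The rank bounds force that response to be close to the response of a sampler-and-hold scheme that fits into the channel.

Section II introduces the problem through an example. Section III solves it under a hard constraint, and Section IV allows a mismatch. Section V concludes.

*Notation:* $M'$ is the transpose of $M$, $|M|$ its Frobenius norm, and $\sigma_k(M)$ its $k$th largest singular value (zero if $k$ exceeds its dimensions). The power of a random signal is $\|\xi\|_P^2:=\limsup_{T\to\infty}\frac1T\mathrm E\int_0^T|\xi|^2\mathrm dt$. Given signals $\xi_1,\dots,\xi_\nu$, we write $\xi$ for their stack and $\bar\xi:=\nu^{-1/2}\sum_i\xi_i$. Positive constants $C$, $c'$ may change from line to line.

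## II. MOTIVATING EXAMPLE: POWER BALANCING OVER A DIGITAL LINK

### A. Problem description

Consider $\nu$ generating units
$$\mathrm dx_i=(-x_i+u_i)\,\mathrm dt+\mathrm dw_i,$$
where $u_i$ is a deviation from nominal power and the $w_i$ are independent standard Wiener processes. Each unit wants the mean of $3x_i^2+u_i^2$ to be small, and the group must keep $\sum_iu_i=0$. This is a first-order caricature of the wind farm in [1].

An unconstrained unit would apply $u_i=-x_i$ and pay $1$. The choice $u_i=0$ keeps the balance without communication and adds $1/2$ to that cost. The law of [1],
$$u_i=-x_i+\bar x/\sqrt\nu,$$
adds only $1/(2\nu)$.

### B. Towards a digital implementation

The statistics of $\bar x$ do not depend on $\nu$, so a fixed rate describes it to a fixed accuracy. But a rounded $\bar x$ no longer balances the inputs.

A remedy, familiar from quantized consensus [11], is to round first and to add afterwards. Each unit acts on an integer-valued sample of its state, and the sum of these integers is broadcast exactly. The sum is of order $\sqrt\nu$, so it takes about $\frac12\log_2\nu$ bits. In a larger group, the units therefore act on older data.

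This might appear to be a defect of one particular design. The coordinator could instead select among many prearranged nonlinear responses, or wait for moments at which the imbalance happens to vanish. We shall see that no such idea improves the leading term of the loss.

## III. COORDINATION WITH A RATE CONSTRAINT

### A. Problem statement

Consider the agents
$$\mathrm dx_i=(Ax_i+Bu_i)\,\mathrm dt+B_w\,\mathrm dw_i,\qquad x_i(0)=0,\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and independent standard Wiener processes $w_i$. We take $B_w$ of full column rank, so that an agent measuring $x_i$ knows $w_i$. The coordination constraint is
$$\bar u=\bar F\bar x\quad\text{almost surely, for almost all }t.\tag{2}$$

As in [1], $\bar A:=A+B\bar F$ is Hurwitz, $Q_\alpha\ge0$, and $(Q_\alpha,A)$ has no unobservable imaginary modes. Let $X_\alpha$ be the stabilizing solution of $A'X+XA+Q_\alpha-XBB'X=0$ and let $F_\alpha:=-B'X_\alpha$. The cost of coordination per agent is
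$$\mathcal J:=\limsup_{T\to\infty}\frac1{\nu T}\mathrm E\int_0^T\sum_i(x_i'Q_\alpha x_i+u_i'u_i)\,\mathrm dt-\operatorname{tr}(B_w'X_\alpha B_w).$$

A *protocol of rate $R$* may use a common random seed, independent of the disturbances, and operates as follows.

1) At the times $1/R,2/R,\dots$ a coordinator broadcasts one bit. The bit is any measurable function of the seed and of the past of all the $w_i$.
2) The input $u_i(t)$ is any measurable function of $i$, $t$, the seed, the past of $w_i$, and the bits sent so far.

We require locally finite expected input energy and $\mathrm E|x_i(t)|^2=o(t)$. The goal is to find the infimum $\mathcal J_{\rm opt}(\nu,R)$ of $\mathcal J$ over the protocols that satisfy (2).

The answer depends on the agents only through
$$g(t):=G\mathrm e^{\bar At}B_w\quad(t\ge0),\qquad G:=F_\alpha-\bar F,$$
with $g(t):=0$ for $t<0$. We assume $g\not\equiv0$, since otherwise coordination is free. Let $\kappa$ be the least integer such that $G\bar A^\kappa B_w\ne0$, and put
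$$\rho(t):=\int_0^t|g(s)|^2\mathrm ds,\qquad\Delta:=\rho(\infty).$$
Then $\rho(t)$ is asymptotic to a positive multiple of $t^{2\kappa+1}$ as $t\to0$.

*Remark 3.1 (scope of the model):* The coordinator is given all information for free. Lower bounds thus also apply when the agents themselves take turns on one shared binary channel. Event-triggered schemes are covered if silent clock slots count as channel uses. ▽

### B. Problem solution

We first reduce the problem to one of signal approximation and introduce a linear benchmark. We then show that protocols can be converted into benchmark solutions, and conversely.

*1) Removing the dynamics:* Write $x_i=z_i+\chi_i$, where $\mathrm dz_i=\bar Az_i\,\mathrm dt+B_w\,\mathrm dw_i$ and $z_i(0)=0$. Define
$$y_i(t):=Gz_i(t)=\int_0^tg(t-s)\,\mathrm dw_i(s),\qquad q_i:=u_i-\bar Fx_i-G\chi_i.$$
Then $u_i-F_\alpha x_i=q_i-y_i$ and
$$\dot\chi_i=\bar A\chi_i+B(u_i-\bar Fx_i)=(A+BF_\alpha)\chi_i+Bq_i.$$
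Hence $q_i$ and $u_i-\bar Fx_i$ are obtained from each other by stable causal filters, the same for all agents. We may therefore regard $q_i$ as the decision variable, and (2) becomes $\bar q=0$.

Completing the squares gives $\mathcal J=\|q-y\|_P^2/\nu$. The law of [1] corresponds to $q_i^\circ:=y_i-\bar y/\sqrt\nu$, and
$$|q-y|^2=|q-q^\circ|^2+|\bar y|^2-2\bar y'\bar q.\tag{3}$$
Since $\mathrm E|\bar y(t)|^2\to\Delta$, under (2) we have
$$\mathcal J=\Delta/\nu+\mathcal X,\qquad\mathcal X:=\|q-q^\circ\|_P^2/\nu.\tag{4}$$

*2) Sampling schedules:* A *schedule* is a finite or countable family of scalar samples $\int\psi_k'\,\mathrm dw$ with hold functions $\varphi_k$. Sample $k$ has a release time $r_k\ge0$ and a due time $d_k\ge r_k$. The functions $\psi_k$ and $\varphi_k$ are deterministic, locally square integrable, and supported on $[0,r_k]$ and $[d_k,\infty)$, respectively. The output of the schedule is
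$$(Kw)(t):=\int K(t,s)\,\mathrm dw(s),\qquad K(t,s):=\sum_k\varphi_k(t)\psi_k(s)'.$$
The schedule is *$h$-feasible* if
$$\#\{k:[r_k,d_k]\subset[t_1,t_2]\}\le(t_2-t_1)/h\quad\text{for all }t_1\le t_2.\tag{5}$$
This is the classical condition for serving jobs of length $h$ on one preemptive server [12]. The benchmark is
$$\Phi(h):=\inf_{h\text{-feasible}}\ \limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_0^t|g(t-s)-K(t,s)|^2\,\mathrm ds\,\mathrm dt.\tag{6}$$
It involves one agent and no quantization.

*Lemma 3.1:* Let $\rho_l(t):=\int_0^t\sigma_l(g(s))^2\mathrm ds$. Then
$$\sum_{l\ge1}\frac1h\int_{lh}^{(l+1)h}\rho_l(t)\,\mathrm dt\le\Phi(h)\le\frac1{nh}\int_{nh}^{2nh}\rho(t)\,\mathrm dt.\tag{7}$$
In particular, $\rho(h)\le\Phi(h)\le\rho(2nh)$.

*Proof:* For the upper bound put $H=nh$. At time $kH$ release the $n$ components of $z(kH)-\mathrm e^{\bar AH}z((k-1)H)$, due at $(k+1)H$. These samples reproduce $g(t-s)$ for $s\le kH$ whenever $t\ge(k+1)H$. The error at $t\in[(k+1)H,(k+2)H)$ is thus $\rho(t-kH)$.

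For the lower bound, let $r^{(l)}(t)$ be the $l$th largest release time among the samples due by time $t$, or zero if there are fewer than $l$ of them. For $s>r^{(l)}(t)$ we have $\operatorname{rank}K(t,s)<l$. By the Eckart–Young theorem, the inner integral in (6) is at least $\sum_l\rho_l(t-r^{(l)}(t))$.

Fix $l$. The due times cut $[lh,T]$ into at most $T/h+1$ pieces. By (5), $t-r^{(l)}(t)\ge lh$ at the left end of each piece. A piece of length $\tau$ thus contributes at least $\Psi(\tau):=\int_0^\tau\rho_l(lh+t)\,\mathrm dt$. Since $\Psi$ is convex and $\Psi(0)=0$, the total is at least
$$(T/h+1)\,\Psi\Bigl(\frac{T-lh}{T/h+1}\Bigr).$$
Divide by $T$, let $T\to\infty$, and sum over $l$. □

*3) Rescaling:* Until Theorem 3.6, consider a sequence $\nu\to\infty$ together with numbers $h=h_\nu>0$ that converge to a finite limit $h_\infty$. Measure time in units of $h$ and the signals $y_i,q_i$ in units of $\sqrt{\rho(h)}$, keeping the Wiener processes standard. Then $g$ becomes
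$$g_h(t)=G_h\mathrm e^{A_ht}B_w,\qquad A_h:=h\bar A,\quad G_h:=\sqrt{h/\rho(h)}\,G.$$
These functions converge, uniformly on bounded intervals, to a function $\gamma$.

If $h_\infty>0$, then $\gamma\in L^2$, and we set $\theta=0$. If $h_\infty=0$, then $\gamma(t)$ is $t^\kappa$ times a constant matrix, and we set $\theta=\kappa$. In both cases
$$\omega(\lambda):=\|\gamma-\lambda^\theta\gamma(\cdot/\lambda)\|_{L^2}\to0\quad\text{as }\lambda\to1.$$
Define
$$f(T,\eta):=\inf_{\eta\text{-feasible}}\frac1T\iint_{[0,T]^2}|\gamma(t-s)-K(t,s)|^2\,\mathrm ds\,\mathrm dt,\qquad f_*:=\sup_{T\in\mathbb N}f(T,1).$$
Replacing $K$ with $\lambda^\theta K(t/\lambda,s/\lambda)$ gives
$$\sqrt{f(T,\lambda\eta)}\le\lambda^{\theta+1}\sqrt{f(T,\eta)}+\omega(\lambda),\qquad\lambda\ge1.\tag{8}$$

We call the intervals $[t_0,t_0+T]$ with $t_0=0,T,2T,\dots$ *windows*. A feasible schedule remains feasible when restricted to a window. Therefore
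$$f_*\le\liminf\Phi(h)/\rho(h)\le\int_0^{2n}|\gamma(t)|^2\mathrm dt<\infty,\tag{9}$$
where the second inequality follows from Lemma 3.1.

*4) From protocols to schedules:* The next lemma says that independent agents rarely balance their actions if these actions correlate with their noises in $k$ independent directions.

*Lemma 3.2:* Let $U_i$ and $\xi_i$ be vector-valued measurable functions of the path $w_i$ alone, with $\xi_i(-w_i)=-\xi_i(w_i)$. Let $\Lambda\ge1$, $c>0$, and $1\le N\le\nu$. The probability that both
$$\Bigl|\sum_iU_i\Bigr|^2\le\frac{\Lambda\nu}N,\qquad\sum_i|U_i|^2\le\Lambda\nu,\qquad\sum_i|\xi_i|^4\le\Lambda\nu\tag{10}$$
and $\sigma_k\bigl(\frac1\nu\sum_iU_i\xi_i'\bigr)\ge c$ hold is at most $CN^{-k/2}$. The constant $C$ depends only on $k,\Lambda,c$ and the dimensions of the vectors.

*Proof:* Replace $w_i$ with $\varsigma_iw_i$, where the $\varsigma_i$ are independent uniform signs, and condition on the original paths. Then
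$$U_i=U_i^++\varsigma_iU_i^-,\qquad\xi_i=\varsigma_i\xi_i^-$$
for fixed vectors $U_i^\pm,\xi_i^-$. We may assume $\sum_i|\xi_i^-|^4\le\Lambda\nu$, which implies $\sum_i|\xi_i^-|^2\le\Lambda\nu$. Events of probability $C\mathrm e^{-c'\nu}$ may be ignored, because $N\le\nu$.

Put $M:=18\Lambda^2/c^2$ and $I:=\{i:\max_\pm|U_i^+\pm U_i^-|>M\}$. Suppose $\#I>4\Lambda\nu/M^2$. Then (10) requires fewer than a quarter of the indices in $I$ to have $|U_i|>M$. Each of them does so independently with probability at least $1/2$, so this is exponentially unlikely.

Suppose now that $\#I\le4\Lambda\nu/M^2$. Under (10), two applications of the Cauchy–Schwarz inequality give
$$\Bigl|\frac1\nu\sum_{i\in I}U_i\xi_i'\Bigr|\le\sqrt\Lambda\,(\Lambda\,\#I/\nu)^{1/4}\le c/3.$$
For $i\notin I$ we have $|U_i^\pm|\le M$ and $U_i\xi_i'=U_i^-(\xi_i^-)'+\varsigma_iU_i^+(\xi_i^-)'$. By Hoeffding's inequality, $|\frac1\nu\sum_{i\notin I}\varsigma_iU_i^+(\xi_i^-)'|\le c/3$ except with exponentially small probability. It thus remains to treat the case
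$$\sigma_k\Bigl(\frac1\nu\sum_{i\notin I}U_i^-(\xi_i^-)'\Bigr)\ge c/3.$$

Let $\mathcal V$ be the span of the first $k$ left singular vectors of this fixed matrix. The Cauchy–Schwarz inequality yields
$$\sum_{i\notin I}(v'U_i^-)^2\ge\frac{c^2\nu}{9\Lambda}|v|^2,\qquad v\in\mathcal V.$$
Let $S$ be the projection of $\sum_iU_i$ on $\mathcal V$. For $v\in\mathcal V$ with $|v|\le1/M$,
$$|\mathrm E\,\mathrm e^{\mathrm jv'S}|\le\prod_{i\notin I}\cos(v'U_i^-)\le\mathrm e^{-c^2\nu|v|^2/(18\Lambda)}.$$
Esseen's inequality [8] states that, for a random vector $S$ in a $k$-dimensional Euclidean space and any $\varrho>0$,
$$\Pr(|S|\le\varrho)\le C_k\,\varrho^k\int_{|v|\le1/\varrho}|\mathrm E\,\mathrm e^{\mathrm jv'S}|\,\mathrm dv.$$
With $\varrho=(M+\sqrt\Lambda)\sqrt{\nu/N}$, the right-hand side is at most $C\varrho^k\nu^{-k/2}\le CN^{-k/2}$. □

Next, divide $[0,T]$ into $TL$ cells of length $1/L$, where $T$ and $L\ge3$ are integers. Use the indicators of the cells, multiplied by $\sqrt L$, as an orthonormal system. This identifies step kernels isometrically with block matrices, the rows corresponding to $t$ and the columns to $s$. Let $K^{[j,l]}$ be the submatrix formed by the block rows up to $l$ and the block columns from $j$ on.

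*Lemma 3.3:* If
$$\operatorname{rank}K^{[j,l]}\le(l-j+1)/L\quad\text{for all }j\le l,\tag{11}$$
then $K$ is the kernel of a $(1-2/L)$-feasible schedule.

*Proof:* We use the elimination behind the generalized Bruhat decomposition [13]. Take as a pivot the last nonzero entry of the first nonzero row of $K$. Subtract the rank-one matrix that agrees with $K$ on the row and the column of the pivot. That row and that column vanish, and they stay zero when the step is repeated.

We obtain $K=\sum_k\varphi_k\psi_k'$, where the first nonzero entries of the $\varphi_k$ occupy distinct positions, and so do the last nonzero entries of the $\psi_k$. Let these entries lie in the cells $l_k$ and $j_k$, respectively. Only terms with $l_k\le l$ and $j_k\ge j$ contribute to $K^{[j,l]}$. Their truncated left factors are linearly independent, as are their truncated right factors. Hence
$$\operatorname{rank}K^{[j,l]}=\#\{k:l_k\le l,\ j_k\ge j\}.$$

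Taking $j=l=l_k$ in (11) shows that $j_k<l_k$. Set $r_k=j_k/L$ and $d_k=(l_k-1)/L$. Suppose $[t_1,t_2]$ contains $n_0\ge1$ of the intervals $[r_k,d_k]$. Apply (11) with the least $j_k$ and the greatest $l_k$ among them. This gives $n_0\le t_2-t_1+2/L$, so $t_2-t_1\ge n_0(1-2/L)$. □

The lower bound is stated with a mismatch allowance, for use in Section IV.

*Proposition 3.4:* Let $N=N_\nu\to\infty$ with $N\le\nu$. Any sequence of protocols with $Rh\le\frac12\log_2N$ and $\|\bar q\|_P^2=O(\rho(h)/N)$ satisfies
$$\liminf\mathcal X/\rho(h)\ge f_*.$$

*Proof:* We work in the rescaled units. Fix $T$, $L$, and $\varepsilon\in(0,1)$. Consider a window starting at $t_0$, and let $y_i^0(t):=\int_0^{t_0}g_h(t-s)\,\mathrm dw_i(s)$. In the orthonormal system of this window, let

- $U_i$ be the coefficient vector of $q_i-y_i^0+\bar y^0/\sqrt\nu$;
- $Y_i$ be that of $y_i-y_i^0$, and $\tilde Y_i:=Y_i-\frac1\nu\sum_jY_j$;
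- $\xi_i$ be the vector of increments of $w_i$ over the cells, multiplied by $\sqrt L$.

The coefficient vector of $q_i-q_i^\circ$ is $U_i-\tilde Y_i$. Hence
$$\frac1\nu\int_{t_0}^{t_0+T}|q-q^\circ|^2\mathrm dt\ge Z:=\frac1\nu\sum_i|U_i-\tilde Y_i|^2.$$
We bound $Z$ through the empirical response $\hat K:=\frac1\nu\sum_iU_i\xi_i'$.

The pairs $(Y_i,\xi_i)$ are i.i.d. centered Gaussian vectors, whose covariances are bounded and do not depend on the window. Moreover, $\xi_i$ is standard, and $\mathrm EY_i\xi_i'$ tends to the projection $V$ of $\gamma(t-s)$ on the step kernels. So, for a sufficiently large fixed $\Lambda$, with probability $1-o(1)$,
$$\sum_i|\xi_i|^4\le\Lambda\nu,\quad\sum_i|\tilde Y_i|^2\le\frac{\Lambda\nu}4,\quad\frac1\nu\sum_i\xi_i\xi_i'\le(1+\varepsilon)^2I,\quad\Bigl|\frac1\nu\sum_i\tilde Y_i\xi_i'-V\Bigr|\le\varepsilon.\tag{12}$$
Also, $|\sum_iU_i|^2\le\nu\int_{t_0}^{t_0+T}|\bar q|^2\mathrm dt$. By Markov's inequality we can enlarge $\Lambda$ so that the first condition in (10) fails with probability at most $\varepsilon$, in the long-run average over the windows. We also take $\Lambda\ge4Tf(T,1-2/L)$.

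For $j\le l$ write $\ell:=(l-j+1)/L$ and $k:=\lfloor\ell\rfloor+1$. By compactness, there is $c>0$ with the following property. Any matrix $K$ with $|K|\le2\sqrt\Lambda$, and with $\sigma_k(K^{[j,l]})<c$ for all $j\le l$, lies within $\varepsilon$ of a matrix satisfying (11).

Fix $j\le l$. Condition on the seed and on all disturbances up to the start of cell $j$. From then until the end of cell $l$, at most $Rh\ell+1$ bits are sent, so there are at most $2N^{\ell/2}$ possible strings.

Substitute any one *fixed* string into the rules of the agents. The part of $U_i$ in the cells up to $l$ then becomes a function of the subsequent increments of $w_i$ alone (set it to zero where it is undefined). The part of $\xi_i$ in the cells from $j$ on is an odd function of the same increments. Conditions (10) pass to these subvectors, so Lemma 3.2 applies to them. The string actually sent is one of those considered. A union bound therefore gives
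$$\Pr\bigl(\text{(10) holds and }\sigma_k(\hat K^{[j,l]})\ge c\bigr)\le2CN^{(\ell-k)/2}\to0,\tag{13}$$
uniformly over the windows. The number of pairs $(j,l)$ is fixed.

Thus, with average probability at least $1-\varepsilon-o(1)$, the first condition in (10) holds, (12) holds, and none of the events in (13) occurs. Consider such an outcome, and suppose $Z\le\Lambda/4$. Then all of (10) holds and $|\hat K|\le2\sqrt\Lambda$. So $\hat K$ is within $\varepsilon$ of a matrix satisfying (11), and Lemma 3.3 gives
$$|\hat K-V|\ge\sqrt{Tf(T,1-2/L)}-\varepsilon-\delta_L.$$
Here $\delta_L$ is the $L^2([0,T]^2)$ distance between $\gamma(t-s)$ and $V$, which tends to zero as $L\to\infty$. On the other hand, (12) implies $|\hat K-V|\le(1+\varepsilon)\sqrt Z+\varepsilon$. Consequently,
$$(1+\varepsilon)\sqrt Z\ge\sqrt{Tf(T,1-2/L)}-2\varepsilon-\delta_L.$$
By the choice of $\Lambda$, this also holds if $Z>\Lambda/4$.

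Average the resulting bound on $\mathrm EZ/T$ over the windows. Let $\nu\to\infty$, then $\varepsilon\to0$, and then $L\to\infty$, using (8) with $\lambda=(1-2/L)^{-1}$. The lower limit of the rescaled $\mathcal X$ is at least $f(T,1)$, and $T$ was arbitrary. □

*5) From schedules to protocols:* We need a nearly optimal schedule that leaves some spare capacity and tolerates rounding. When $h\to0$, a sample influences the output for very many channel slots, so rounding errors must not accumulate. We prevent this by error feedback, as in sigma-delta modulation.

*Proposition 3.5:* For every $\varepsilon>0$ there are $\eta>1$, $T\in\mathbb N$, and, for each $\nu$, an $\eta$-feasible schedule in the rescaled units with the following properties.

(a) Every $[r_k,d_k]$ lies in a window, and $\|y-Kw\|_P^2\le f_*+\varepsilon+o(1)$ for a single agent.

(b) For each $\delta\in(0,1]$ there are odd, integer-valued functions $a_k$ of $w|_{[0,r_k]}$ such that $\|Kw-\sum_k\varphi_k\delta a_k\|_P\le C\delta$. Each $\delta a_k$ is within $C$ of a centered Gaussian variable of variance at most $C$.

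(c) The $L^2$ norm of $\sum_k|\varphi_k|$ on each window is at most $Ch^{-\kappa-1}$.

The constants do not depend on $\nu$, $k$, or $\delta$.

*Proof:* Restricting to the controllable subspace, we may assume that $(\bar A,B_w)$ is controllable. By (8), choose $\lambda>1$ such that $f(T,\lambda)\le f_*+\varepsilon/3$ for all $T\in\mathbb N$. Choose an integer $H$ with $1/\eta:=1/\lambda+n/H<1$. Then choose a multiple $T$ of $H$ with $\frac HT\int_0^{2H}|\gamma|^2\mathrm dt\le\varepsilon/3$.

The schedule has two parts. The *fast* part is a fixed, finite, $\lambda$-feasible schedule on $[0,T]$ whose value is within $\varepsilon/3$ of $f(T,\lambda)$. It is repeated in every window, with its holds cut off at the end of the window.

The *slow* part carries information between windows. Let $W(t)$ be the controllability Gramian of $(A_h,B_w)$ on $[0,t]$, and let $S:=W(H)^{1/2}$. With $\mathrm dz=A_hz\,\mathrm dt+B_w\,\mathrm dw$, release at time $kH$ the components of the standard Gaussian vector
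$$\zeta_k:=S^{-1}\bigl(z(kH)-\mathrm e^{A_hH}z((k-1)H)\bigr),$$
due at $(k+1)H$. For $t$ in the window starting at $t_0$, put $\tau(t)=t_0-H$ if $t<t_0+H$, and $\tau(t)=t_0$ otherwise. The holds of $\zeta_k$ are the columns of $G_h\mathrm e^{A_h(t-kH)}S$, switched on when $\tau(t)\ge kH$. They respect the due times because $\tau(t)\le t-H$.

The union of the two parts is $\eta$-feasible. The slow part reproduces $g_h(t-s)$ for $s\le\tau(t)$. For $s<t_0$, the only remaining error is on $t\in[t_0,t_0+H]$, $s\in[t_0-H,t_0]$. Its energy is at most $H\int_0^{2H}|g_h|^2\mathrm dt$ per window. This proves (a).

For (b), round the fast samples to the nearest multiple of $\delta$, breaking ties towards zero. This causes an error of power $O(\delta^2)$. For the slow samples, let $M:=S^{-1}\mathrm e^{A_hH}S$ and $e_0:=0$. Obtain the vector $\delta a_k$ by rounding $\zeta_k+Me_{k-1}$ in the same way, and put
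$$e_k:=\zeta_k+Me_{k-1}-\delta a_k.$$
Then $|e_k|\le\sqrt n\,\delta$ and, by induction,
$$\sum_{j\le k}\mathrm e^{A_h(k-j)H}S\,\delta a_j=z(kH)-Se_k.$$
The output error at time $t$ is thus $G_h\mathrm e^{A_h(t-kH)}Se_k$, where $kH=\tau(t)$. It is $O(\delta)$, because $t-\tau(t)\le T+H$ and
$$|G_h\mathrm e^{A_ht}S|^2=\int_t^{t+H}|g_h(s)|^2\mathrm ds.\tag{14}$$

It remains to bound $M$ uniformly in $h$. Since $MM'\le S^{-1}W(2H)S^{-1}$, it suffices to show $W(2H)\le CW(H)$. For any vector $v$, every entry of $v'\mathrm e^{A_ht}B_w$ solves the scalar differential equation with characteristic polynomial $\det(sI-h\bar A)$. A nonzero solution cannot vanish on $[0,H]$. The ratio of its energies on $[0,2H]$ and $[0,H]$ is therefore continuous in $h\ge0$ and in the normalized initial data. These range over a compact set, so the ratio is bounded. This proves (b).

Finally, $|g_h(t)|\le Ch^{-\kappa}\mathrm e^{-c'ht}$. Using (14) and summing a geometric series gives (c). □

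Part (a), combined with (9) and Lemma 3.1, shows that
$$\Phi(h)/\rho(h)\to f_*\in[1,\infty).\tag{15}$$
We can now state the main result.

*Theorem 3.6:* Let the assumptions of §III-A hold, and let $0<R=R_\nu\le\nu^{c_0}$ for a fixed $c_0$. Then, as $\nu\to\infty$,
$$\mathcal J_{\rm opt}(\nu,R)=\frac\Delta\nu+(1+o(1))\,\Phi\Bigl(\frac{\log_2\nu}{2R}\Bigr).\tag{16}$$
The inequality "$\ge$" holds without the upper restriction on $R$.

*Proof:* Put $h=\log_2\nu/(2R)$. It suffices to consider subsequences along which $h$ converges in $[0,\infty]$.

Suppose first that the limit is finite. The lower bound follows from (4), (15), and Proposition 3.4 with $N=\nu$.

For the upper bound, apply Proposition 3.5 with $\delta=1/\log\nu$, and let $a_{ik}:=a_k(w_i)$. For each $k$, the coordinator broadcasts the integer $\sum_ia_{ik}$ if $|\sum_i\delta a_{ik}|\le\sqrt\nu\log\nu$, and an overflow symbol otherwise. Each message takes
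$$b=\lceil\log_2(2\sqrt\nu\log^2\nu+2)\rceil=(1+o(1))Rh$$
bits. An interval containing $n_0\ge1$ of the intervals $[r_k,d_k]$ has at least $n_0\eta Rh-1\ge n_0b$ clock ticks, for large $\nu$. By Hall's marriage theorem, applied in each window, every message can be assigned $b$ ticks of its own in $[r_k,d_k]$. The agents can therefore apply
$$q_i(t)=\sum_{k\text{ without overflow}}\varphi_k(t)\,\delta\Bigl(a_{ik}-\frac1\nu\sum_ja_{jk}\Bigr).\tag{17}$$
This gives $\bar q=0$ on every sample path. By (b) and (c), the expected energy of $q_i$ per window is bounded in time, and hence so is $\mathrm E|x_i(t)|^2$.

For fixed $k$, the variables $\delta a_{ik}$ are independent, centered, and uniformly sub-Gaussian. An overflow thus has probability at most $p:=2\mathrm e^{-c'\log^2\nu}$. By the Minkowski and Cauchy–Schwarz inequalities, omitting the overflowed terms changes $\sum_k\varphi_k\delta a_{ik}$ by at most $Ch^{-\kappa-1}p^{1/4}$ in $\|\cdot\|_P$. This tends to zero, because $1/h$ is at most polynomial in $\nu$.

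Subtracting the mean over the agents is an orthogonal projection, which maps $y$ to $q^\circ$. So (a) and (b) give $\mathcal X/\rho(h)\le f_*+\varepsilon+o(1)$ in the original units. As $\varepsilon$ is arbitrary, (16) follows from (15).

Suppose now that $h\to\infty$, so that $\Phi(h)\to\Delta$. The choice $q=0$ has $\mathcal X\le\Delta$. Conversely, for every fixed $h_0$ we eventually have $Rh_0\le\frac12\log_2\nu$. Proposition 3.4 and (15), applied to the constant sequence $h_0$, give $\liminf\mathcal X\ge\rho(h_0)$. Let $h_0\to\infty$. □

### C. Discussion

*1) Structure of the solution:* Law (17) consists of a local term and a broadcast average, like the laws in [1], [2]. The coordinator needs only the sum of the integer reports. The division of the cost into $\Delta/\nu$ and a single-agent term is also found in [2], for linear controllers with a prescribed exchange pattern. Theorem 3.6 shows that this structure is asymptotically optimal among all protocols, and it identifies the exchange patterns that a given bit rate can support.

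*2) The logarithmic threshold:* If $R=o(\log\nu)$, then
$$\mathcal J_{\rm opt}(\nu,R)\to\Delta.$$
This is the cost of $u_i=\bar Fx_i$, which uses no communication. Among polynomially bounded rates, Lemma 3.1 shows that $\mathcal J_{\rm opt}\to0$ if and only if $R/\log\nu\to\infty$.

*3) The rate needed for a cost of order $1/\nu$:* By Lemma 3.1, $\Phi(h)$ is of order $h^{2\kappa+1}$ for small $h$. Hence, among polynomially bounded rates,
$$\mathcal J_{\rm opt}(\nu,R)=O(1/\nu)\iff R=\Omega\bigl(\nu^{1/(2\kappa+1)}\log\nu\bigr).$$
If $GB_w\ne0$, the required rate is of order $\nu\log\nu$. This is more than it takes to address a separate bit stream of fixed rate to every agent.

*4) An explicit constant:* Suppose that $GB_w$ has rank one, which is the case for single-input agents with $GB_w\ne0$. For $h\to0$, the limit $\gamma$ is a constant rank-one matrix of unit norm. Release one scalar increment per unit of time, and hold it indefinitely after a unit delay. The error at time $t$ then equals the time elapsed since the last delivered sample was released, so $f_*\le3/2$. The lower bound in (7) gives the reverse inequality. Therefore, if $R/\log\nu\to\infty$ and $R\le\nu^{c_0}$,
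$$\mathcal J_{\rm opt}(\nu,R)=\frac\Delta\nu+(1+o(1))\,\frac{3\,|GB_w|^2\log_2\nu}{4R}.\tag{18}$$

### D. Power balancing example (cont'd)

For $n=1$ the two bounds in (7) coincide. In the example of Section II we have $g(t)=-\mathrm e^{-t}$, so
$$\Phi(h)=\frac12-\frac{\mathrm e^{-2h}-\mathrm e^{-4h}}{4h}.$$
Let $R=\beta\log_2\nu$. As $\nu\to\infty$, the best protocol retains the fraction $\beta(\mathrm e^{-1/\beta}-\mathrm e^{-2/\beta})$ of the saving achieved by the analog law:

| $\beta$ | 0.25 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
| saving retained | 0.4% | 5.9% | 23.3% | 47.7% | 86.1% |

By (18), reaching twice the analog cost $1/(2\nu)$ takes $(\frac32+o(1))\,\nu\log_2\nu$ bits per unit time.

*Remark 3.2 (a two-input example):* The planar "tadpole" agents of [1], with $B_w=I_2$ and zero reference, have $g(t)=24\,\mathrm e^{-25t}I_2$. Sending the two coordinates alternately attains the lower bound in (7). Hence $\Phi(h)=\Delta\bigl(1-(\mathrm e^{-50h}-\mathrm e^{-150h})/(100h)\bigr)$, with $\Delta=23.04$. ▽

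## IV. RELAXING THE BALANCE REQUIREMENT

### A. Soft constraint formulation

One might suspect that the logarithm in (16) is an artifact of exact equality in (2). To examine this, we bound the power of the mismatch $\bar u-\bar F\bar x$, the signal penalized in the soft formulation of [1]. The bound is parametrized by a precision $N$.

*Theorem 4.1:* Let the assumptions of §III-A hold. Let $N=N_\nu\to\infty$ with $N\le\nu$, let $0<R\le N^{c_0}$ for a fixed $c_0$, and put $h=\log_2N/(2R)$. If (2) is replaced with
$$\|\bar u-\bar F\bar x\|_P^2\le\Phi(h)/N,\tag{19}$$
then the infimum of $\mathcal J$ over the protocols of rate $R$ is $(1+o(1))\bigl(\Delta/\nu+\Phi(h)\bigr)$.

*Proof:* By §III-B1, the powers of $\bar q$ and $\bar u-\bar F\bar x$ are within constant factors of each other. Thus (19) implies $\|\bar q\|_P\to0$, and (3) gives $\mathcal J=(1+o(1))\Delta/\nu+\mathcal X$. Pass to a subsequence along which $h$ converges in $[0,\infty]$.

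If $h\to\infty$, the last paragraph of the proof of Theorem 3.6 applies with $N$ in place of $\nu$, since $\Phi(h)/N=O(\rho(h_0)/N)$ for fixed $h_0$. If the limit is finite, the lower bound follows from Proposition 3.4 and (15).

For the upper bound in the latter case, use Proposition 3.5 with $\delta=1/(\sqrt N\log N)$. The process $\bar w$ is a standard Wiener process. The coordinator broadcasts $\tilde a_k:=a_k(\bar w)$ if $|\delta a_k(\bar w)|\le\log N$, and $\tilde a_k:=0$ otherwise. Each message takes $(1+o(1))Rh$ bits, so the messages can be scheduled as before. The agents apply
$$q_i=Kw_i-\frac1{\sqrt\nu}\sum_k\varphi_k\delta\tilde a_k.$$
Then $\bar q=K\bar w-\sum_k\varphi_k\delta\tilde a_k$. In the rescaled units, (b) and (c) give
$$\|\bar q\|_P\le C\delta+Ch^{-\kappa-1}\mathrm e^{-c'\log^2N}=o(N^{-1/2}).$$
Since $\Phi(h)\ge\rho(h)$, (19) holds for large $\nu$. Finally, $q_i=Kw_i-K\bar w/\sqrt\nu+\bar q/\sqrt\nu$, so (a) yields $\mathcal X/\rho(h)\le f_*+\varepsilon+o(1)$ in the original units. □

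For $N=\nu$, condition (19) lets the *total* imbalance $\sum_i(u_i-\bar Fx_i)$ have power $\Phi(h)$, and the cost is unchanged to first order. So (16) does not depend on exact equality. Moreover, if $R$ is fixed and the mismatch power is required to tend to zero, however slowly, then (19) holds for some $N\to\infty$. The optimal cost then still tends to $\Delta$.

### B. Power balancing example (cont'd)

Take $R=\beta\log_2\nu$ and $N=\nu^a$ with $0<a\le1$. The total imbalance $\sum_iu_i$ may then have power of order $\nu^{1-a}$, whereas for uncoordinated units it is of order $\nu$. Since $h=a/(2\beta)$, the table in §III-D applies with $\beta$ replaced by $\beta/a$. Halving the rate at equal cost thus corresponds to accepting an imbalance power of order $\sqrt\nu$.

## V. CONCLUDING REMARKS

We have found the first-order trade-off between broadcast rate and coordination cost for identical, equally weighted linear-quadratic agents with independent white disturbances, at polynomially bounded rates. The averaging structure of [1] remains asymptotically optimal among all causal protocols. Its independence of the group size does not extend to the data rate: under a hard constraint, each average occupies $\frac12\log_2\nu$ bits.

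The results are asymptotic in $\nu$, and the compactness argument gives no rate of convergence. The function $\Phi$ is explicit in the cases of §III-C4 and §III-D. In general it is given by (6) and bounded by (7), and we have no algorithm for evaluating it. The lower bound survives any restriction on the links from the agents to the coordinator, but the exact trade-off under such restrictions remains open.

## REFERENCES

[1] D. Madjidian and L. Mirkin, "Distributed control with low-rank coordination," arXiv:1310.1025, 2013.

[2] D. Madjidian, L. Mirkin, and A. Rantzer, "$H^2$ optimal coordination of homogeneous agents subject to limited information exchange," arXiv:1601.05050, 2016.

[3] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[4] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

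[5] S. Li, T. Tanaka, and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172, 2026.

[6] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," arXiv:1508.03735, 2015.

[7] S. Magnússon, C. Enyioha, N. Li, and C. Fischione, "Practical coding schemes for bandwidth limited one-way communication resource allocation," in *Proc. IEEE Conf. Decision and Control*, 2016.

[8] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 5, 1966. For the multidimensional form see also T. Tao and V. Vu, *Additive Combinatorics*, Cambridge Univ. Press, 2006, Ch. 7.

[9] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

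[10] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514, 2015.

[11] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[12] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.

[13] J.-G. Dumas, C. Pernet, and Z. Sultan, "Fast computation of the rank profile matrix and the generalized Bruhat decomposition," *J. Symbolic Comput.*, vol. 83, 2017.
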